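\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\pto}{\stackrel{\mathbb{P}}{\to}}
\newcommand{\gc}{\gamma_n^{\circ}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hV}{\widehat V}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}

\title{Sharp conditions for testing conditional independence\\ in binary single-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
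\maketitle

\begin{abstract}
We consider testing whether a real-valued variable $Z$ helps to explain a binary variable $Y$ once a covariate vector $X$ is known. Einmahl, Kojevnikov and Werker (2025) cut the $X$-space into $m$ strips along an estimated index and showed that a two-sample process of within-strip ranks converges to a Brownian bridge. They require $n^{1/4}\ll m\ll n^{1/3}/\log n$, a rounded root-$n$ consistent estimator, and a single-index structure for both $Y$ and $Z$. We extend the range to $n^{1/4}\ll m\ll n/\log^2n$ and allow every estimator with error $\oP(n^{-1/4})$, without rounding or sample splitting. From $m\asymp n^{1/2}$ onwards, strips with unequal counts call for a simple recentering. We show that each of these rates is sharp, including the factor $\log^2n$. Our results also cover unbounded covariates, growing dimension and H\"older continuous models. Finally, we remove the single-index assumption on $Z$. Estimation of the index then has a first-order effect, but efficient estimation on half of the sample restores the Brownian bridge.
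\end{abstract}

\section{Introduction}

Let $Y\in\{0,1\}$ be a response, $X\in\R^d$ a vector of covariates and $Z\in\R$ a candidate for inclusion among them. From $n$ independent copies of $(X,Y,Z)$ we want to decide whether $Y$ and $Z$ are independent given $X$. Without restrictions on the null distribution, no valid test of this hypothesis has nontrivial power \citep{SP}. A common restriction is that $X$ acts through an index $X^\top\beta_0$.

In that setting, \citet{EKW}, henceforth EKW, sort the observations into $m$ cells according to $X^\top\hb$, rank the $Z$-values within each cell, and compare the ranks of the two response groups. Their Theorem~1 states that the resulting process $\gamma_n$ converges to a standard Brownian bridge if
\[
m^4/n\to\infty\quad\text{and}\quad (m^3\log^3n)/n\to0 .
\]
It assumes that $\hb$ is root-$n$ consistent and rounded to a grid, that $X$ has bounded convex support and a density bounded away from zero, and that several second derivatives are bounded. Both $Y$ and $Z$ must depend on $X$ through the same index.

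We determine how far this convergence extends. For cells of width $O(1/m)$, it holds for \emph{every} estimator with $\hb-\beta_0=\oP(n^{-1/4})$ as soon as
\[
m^4/n\to\infty\quad\text{and}\quad (m\log^2n)/n\to0 .
\]
For rounded root-$n$ estimators the second condition weakens to $m/n\to0$. These statements concern $\gamma_n$ itself if the cells have equal counts or $m^2/n\to0$, and a recentered version of $\gamma_n$ in all cases. None of these rates can be improved. In particular, the factor $\log^2n$ is the exact price of an unrestricted estimator. We also find the limit when $Z$ has no single-index structure, and show how to keep the test distribution-free in that case.

Apart from EKW, the closest work is \citet{Song}, who builds distribution-free omnibus tests from kernel estimates of Rosenblatt transforms. His estimator of the index need not be rounded, but it must be root-$n$ consistent. The conditional distributions are twice differentiable and the bandwidth is $n^{-s}$ with $1/6<s<1/4$. Cells are also the basis of the local permutation tests of \citet{Kim} and \citet{CHB}. The latter authors allow cells of bounded size that are chosen from the conditioning variables, and bound the excess level by a product of two within-cell discrepancies. \citet{Tuv} proves a central limit theorem for permutation statistics with many given strata. In these three papers the cells do not depend on the responses. Here they do, through $\hb$, and an error of order $n^{-1/2}$ already changes the composition of small cells completely.

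EKW approximate the empirical process of each cell by a Brownian bridge. We instead compare $\gamma_n$ with one process of residual products, uniformly over all partitions that $\hb$ can produce. The comparison is in the spirit of the projection method for rank statistics \citep{HS}, and its bias is a product of two errors, as in \citet{SP}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:test} states the convergence results. Section~\ref{sec:sharp} shows that the rates are sharp. The proofs are in Section~\ref{sec:proofs}.

\section{Model setup}\label{sec:model}

The data $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, are independent copies of $(X,Y,Z)$. Write $V=X^\top\beta_0$, where $\|\beta_0\|=1$. The null hypothesis is
\begin{equation}\label{null}
H_0:\quad \PP(Y=1\mid X,Z)=g(V)
\end{equation}
for an unknown $g:\R\to[0,1]$. Let $F_v$ be the distribution function of $Z$ given $V=v$. The single-index assumption on $Z$, which is dropped in Theorem~\ref{thm:noindex}, reads
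\begin{equation}\label{indexZ}
\PP(Z\le z\mid X)=F_V(z),\qquad z\in\R.
\end{equation}

\begin{assumption}\label{A1}
Each $F_v$ is continuous. There are $a,b\in(0,1]$ and $K<\infty$ such that, for $v,v'\in\R$,
\[
|g(v)-g(v')|\le K|v-v'|^a,\qquad \|F_v-F_{v'}\|_\infty\le K|v-v'|^b,
\]
and $\sigma^2:=\E[g(V)(1-g(V))]\ge1/K$.
\end{assumption}

Put $\eps=Y-g(V)$, $U=F_V(Z)$ and $\xi(u)=I\{U\le u\}-u$. If $\beta_0$, $g$ and $F_v$ were known, a test could be based on
\[
B_n(u)=-\frac1{\sigma\sqrt n}\sum_{i=1}^n\eps_i\,\xi_i(u),\qquad u\in[0,1].
\]
Throughout, $B$ is a standard Brownian bridge and $\rightsquigarrow$ is weak convergence in $\ell^\infty([0,1])$.

\begin{lemma}\label{lem:oracle}
Under \eqref{null} and Assumption~\ref{A1}, $U$ is uniform on $[0,1]$ and independent of $(V,Y)$, and $B_n\rightsquigarrow B$. This remains true if the distribution of $(X,Y,Z)$ depends on $n$, with $K$ fixed. Under \eqref{indexZ}, $U$ is also independent of $X$.
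\end{lemma}

\begin{proof}
By \eqref{null}, $Z$ has the continuous distribution function $F_V$ given $(V,Y)$. Under \eqref{indexZ} the same holds given $X$. This proves the claims on $U$. Given the $\eps_i$, the process $\sum_i\eps_i\xi_i/(\sum_i\eps_i^2)^{1/2}$ is thus a weighted uniform empirical process. Such a process converges to $B$ whenever $\max_i\eps_i^2/\sum_i\eps_i^2\to0$ \citep[Section~3.3]{SW}. It remains to note that $|\eps_i|\le1$ and $\sum_i\eps_i^2/(n\sigma^2)\pto1$.
\end{proof}

\section{Testing for irrelevance of $Z$}\label{sec:test}

Let $\hb$ be a unit vector computed from the data, and put $\hV_i=X_i^\top\hb$. Given $m=m(n)\le n$ and cut points $-\infty=\tau_0\le\tau_1\le\dots\le\tau_m=\infty$, the cells are $J_k=\{i:\tau_{k-1}<\hV_i\le\tau_k\}$. Empty cells are ignored.

\begin{assumption}\label{A2}
Each of $\tau_1,\dots,\tau_{m-1}$ is a nonrandom affine function of the order statistics of $\hV_1,\dots,\hV_n$.
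\end{assumption}

This covers fixed cut points, empirical quantiles, and equally spaced points between the smallest and largest $\hV_i$. We measure the fineness of the cells by the within-cell variance
\[
h_n^2=\frac1n\sum_k\min_{v\in\R}\sum_{i\in J_k}(\hV_i-v)^2 .
\]

Let $N_k=|J_k|$. Let $n_{j,k}$ count the $i\in J_k$ with $Y_i=j$, and put $n_j=\sum_kn_{j,k}$. Write $R_i$ for the rank of $Z_i$ within its cell. The process of EKW is
\[
\gamma_n(u)=\frac{\sqrt{n_0n_1/n}\,\bigl(\widehat\Gamma_0(u)-\widehat\Gamma_1(u)\bigr)}
{\sqrt{1-\frac{n_0n_1}{n}\sum_k(n_{0,k}/n_0-n_{1,k}/n_1)^2/N_k}},
\qquad
\widehat\Gamma_j(u)=\frac1{n_j}\sum_k\sum_{\substack{i\in J_k\\ Y_i=j}}I\Bigl\{\frac{R_i-1}{N_k}<u\Bigr\}.
\]
It has a simpler form. Let $\bar Y_k$ be the mean response in $J_k$, let $\bar Y$ be the overall mean, and put $\hs^2=n^{-1}\sum_k\sum_{i\in J_k}(Y_i-\bar Y_k)^2$. We have
\[
\frac{1-Y_i}{n_0}-\frac{Y_i}{n_1}=-\frac{n}{n_0n_1}(Y_i-\bar Y),\qquad
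\frac{n_0n_1}{n}=n\hs^2+\sum_kN_k(\bar Y_k-\bar Y)^2 .
\]
Substitution gives, with $0/0=0$,
\[
\gamma_n(u)=-\frac1{\hs\sqrt n}\sum_k\sum_{i\in J_k}(Y_i-\bar Y)\,I\{R_i\le\lceil N_ku\rceil\}.
\]
Centering within the cells instead, as in the statistic of \citet{MH}, leads to
\[
\gc(u)=-\frac1{\hs\sqrt n}\sum_k\sum_{i\in J_k}(Y_i-\bar Y_k)\,I\{R_i\le\lceil N_ku\rceil\}.
\]
Since $\sum_kN_k(\bar Y_k-\bar Y)=0$, the two processes differ by
\begin{equation}\label{lattice}
\gamma_n(u)-\gc(u)=-\frac1{\hs\sqrt n}\sum_k(\bar Y_k-\bar Y)\bigl(\lceil N_ku\rceil-N_ku\bigr).
\end{equation}
This is at most $m/(\hs\sqrt n)$ in absolute value, and it vanishes if all $N_k$ are equal. It will therefore be negligible under the condition
\begin{equation}\label{balance}
m^2/n\to0,\quad\text{or all $N_k$ are equal with probability tending to one.}
\end{equation}

Call $\hb$ a \emph{rounded root-$n$ estimator} if it satisfies Assumption~3 of EKW, that is, $\hb=\check\beta/\|\check\beta\|$ with $\sqrt n\check\beta\in\mathbb Z^d$ and $\check\beta-\beta_0=\OP(n^{-1/2})$. We can now state our main result.

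\begin{theorem}\label{thm:main}
Let \eqref{null}, \eqref{indexZ} and Assumption~\ref{A1} hold with $a=b=1$. Let $\E\|X\|^2<\infty$ and let $V$ have a bounded density. Suppose that
\begin{equation}\label{rates}
\|\hb-\beta_0\|=\oP(n^{-1/4}),\qquad h_n=\oP(n^{-1/4}),
\end{equation}
and that one of the following holds:
\begin{itemize}
\item[(a)] Assumption~\ref{A2} is satisfied and $(m\log^2n)/n\to0$;
\item[(b)] $\hb$ is nonrandom or a rounded root-$n$ estimator, the cut points are functions of $(\hb,X_1,\dots,X_n)$, and $m/n\to0$.
\end{itemize}
Then $\|\gc-B_n\|_\infty\pto0$. Hence
\[
\gc\rightsquigarrow B\qquad\text{and}\qquad \int_0^1\gc(u)^2\,du\stackrel d\to\int_0^1B(u)^2\,du .
\]
Under \eqref{balance}, the same conclusions hold for $\gamma_n$.
\end{theorem}

\begin{remark}
For cells of width $O(1/m)$, the condition on $h_n$ follows from $m^4/n\to\infty$. The theorem of EKW is thus contained in case (b). Indeed, their conditions make $v\mapsto F_v$ Lipschitz. They also make the densities of $V$ given $Y=0$ and $Y=1$ Lipschitz and bounded below, so that $g$ is Lipschitz and $\sigma>0$. A jump of some $F_v$ would persist for nearby $v$ and give $Z$ an atom, which they exclude.
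\end{remark}

\begin{remark}
Consider cells with equal counts. Sorting is a contraction in Euclidean norm, so the condition on $h_n$ need only be checked at $\hb=\beta_0$. If the density of $V$ is bounded away from zero on its support, an interval, then $m^4/n\to\infty$ again suffices. In general $h_n^2\le(\max_iV_i-\min_iV_i)^2/m$ at $\beta_0$. For example, $m\asymp n^{2/3}$ works for every sub-exponential $V$ with a bounded density, and no observations need to be trimmed.
\end{remark}

\begin{remark}
Many cells cost no local power. Let $\PP(Y=1\mid X,Z)=g(V)+n^{-1/2}g(V)(1-g(V))f(X,Z)$ with $f$ bounded. The likelihood ratio with respect to the null is $\prod_i\{1+n^{-1/2}\eps_if(X_i,Z_i)\}$. By Theorem~\ref{thm:main} and Le Cam's third lemma, $\gc$ converges to $B-\sigma^{-1}\E[\eps^2f(X,Z)\xi(\cdot)]$, with the expectation taken under the null. This limit involves neither $m$ nor $\hb$.
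\end{remark}

The next result allows the dimension to grow and the model to be less smooth. It requires no densities. Write $e_n^2=n^{-1}\sum_i(\hV_i-V_i)^2$.

\begin{theorem}\label{thm:dim}
Let \eqref{null}, \eqref{indexZ} and Assumptions~\ref{A1}--\ref{A2} hold, where $d$ and the distribution may depend on $n$ but $a$, $b$ and $K$ do not. Let $\hb$ have at most $s=s(n)\le d$ nonzero coordinates and put $\ell=s\log(nd)$. Suppose that $h_n+e_n=\OP(\delta)$ and $\max_kN_k=\OP(\bar N)$ for nonrandom sequences $\delta$ and $\bar N$ with
\[
\sqrt n\,\delta^{a+b}\to0,\qquad \ell\delta^b\to0,\qquad \ell^{2/a}\bar N\delta^4\to0,\qquad \ell^2(m+\ell)/n\to0 .
\]
Then the conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

To illustrate, suppose $h_n=\OP(1/m)$. If $a=b=1$, $m\asymp n^{1/3}$, $\bar N=n/m$ and $e_n=\OP(\sqrt{\ell/n})$, the conditions reduce to $s\log(nd)=o(n^{1/3})$. If $d$ is fixed, $e_n=\OP(n^{-1/2})$ and $m\asymp\sqrt n$, they reduce to $a+b>1$.

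We now drop \eqref{indexZ}, so that $Z$ may depend on all coordinates of $X$. Write $W=X-V\beta_0$.

\begin{assumption}\label{A3}
$X$ is bounded and $g$ is continuously differentiable. Given $(W,Z)$, the index $V$ has a density whose total variation on $\R$ has finite expectation.
\end{assumption}

\begin{theorem}\label{thm:noindex}
Let the distribution be fixed, and let \eqref{null} and Assumptions~\ref{A1}--\ref{A3} hold with $a=b=1$. Suppose that $\hb-\beta_0=\OP(n^{-1/2})$, that the largest range of the $\hV_i$ within a cell is $\OP(1/m)$, and that $m^4/n\to\infty$ and $(m\log^3n)/n\to0$. Put $\mu(u)=\E[g'(V)X\xi(u)]$. Then
\begin{equation}\label{expansion}
\bigl\|\gc-B_n-\sigma^{-1}\mu^\top\sqrt n(\hb-\beta_0)\bigr\|_\infty\pto0 .
\end{equation}
Suppose in addition that $0<g<1$ and that, for some $\lambda\in(0,1]$ and some function $\varphi$,
\begin{equation}\label{efficient}
\hb-\beta_0=\frac1{\lambda n}\sum_{i\le\lambda n}\psi_i+\oP(n^{-1/2}),\qquad
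\psi=\eps\Bigl\{\frac{g'(V)\,\Sigma X}{g(V)(1-g(V))}+\varphi(V)\Bigr\},
\end{equation}
where $\Sigma=\E[\psi\psi^\top]$ is finite. Then $\gc$ converges weakly to a centered Gaussian process with covariance
\begin{equation}\label{cov}
u\wedge u'-uu'+(\lambda^{-1}-2)\,\sigma^{-2}\mu(u)^\top\Sigma\,\mu(u').
\end{equation}
In particular, $\gc\rightsquigarrow B$ if $\lambda=1/2$. If $\lambda\ge1/2$, the Cram\'er--von Mises and Kolmogorov--Smirnov tests with Brownian bridge critical values have asymptotic rejection probability at most the nominal level. Under \eqref{balance}, all of this holds for $\gamma_n$ too.
\end{theorem}

\begin{remark}
Condition \eqref{efficient} holds if $\hb$ is computed from the first $\lfloor\lambda n\rfloor$ pairs $(X_i,Y_i)$ and is efficient in a model for $Y$ given $X$. The reason is that every score for the link has the form $\eps$ times a function of $V$. Examples, under their own regularity conditions, are the estimator of \citet{KS} and the normalized maximum likelihood estimator in a correct logit or probit model. The process $\gc$ always uses all $n$ observations. The choice $\lambda=1/2$ is the half-sample device from parametric goodness-of-fit testing; see \citet{Durbin} and \citet{Stephens}.

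Under \eqref{indexZ} we have $\mu=0$, so estimation has no first-order effect, as \citet{Song} reports for his process. Without \eqref{indexZ}, the effect on $\gamma_n$ need not vanish. For instance, $\mu\ne0$ if $X$ is uniform on $[-1,1]^2$, $V$ is its first coordinate, $g'>0$, and $Z$ is its second coordinate plus independent normal noise.
\end{remark}

\section{Sharpness analysis}\label{sec:sharp}

In this section we examine each rate in Theorem~\ref{thm:main}. The upper bounds on $m$ are necessary in every model of a broad class. For the other rates we use the null model, satisfying \eqref{indexZ}, in which
\begin{equation}\label{example}
X\text{ is uniform on }[-1,1]^2,\quad \beta_0=(1,0)^\top,\quad g(v)=\frac{2+v}4,\quad F_v(z)=z-vz(1-z),
\end{equation}
for $|v|\le1$ and $0\le z\le1$.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] Take any distribution as in Theorem~\ref{thm:main} such that $d\ge2$, $X$ is bounded with a bounded density, and $c_0\le g\le1-c_0$ for some $c_0>0$. Consider sample sizes for which $m$ divides $n$, and let $\tau_k$ be the $(kn/m)$th order statistic of the $\hV_i$. If $(m\log^2n)/n\not\to0$, there is a statistic $\hb$ with $\|\hb-\beta_0\|\le n^{-1/2}$ for which $\gamma_n=\gc$ almost surely and $\gamma_n$ does not converge weakly to $B$. If $m/n\not\to0$, one can take $\hb=\beta_0$.
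\item[(ii)] In model \eqref{example}, let Assumption~\ref{A2} hold, let $m/n\to0$, and let $\hb$ be nonrandom with $\hb^\top\beta_0\ge0$. Then $\gc\rightsquigarrow B$ if and only if \eqref{rates} holds. In that case $m^4/n\to\infty$.
\item[(iii)] In model \eqref{example}, let $\hb=\beta_0$, $m/n\to0$ and $m^2/n\not\to0$. Then there are fixed cells, all with width of order $1/m$, for which $\gamma_n$ does not converge weakly to $B$.
\end{itemize}
\end{theorem}

The statistic in (i) deliberately picks an unfavorable direction near $\beta_0$. It shows that a theorem assuming only a root-$n$ rate for $\hb$ cannot go beyond $m=o(n/\log^2n)$. It does not show that a particular standard estimator fails there. We do not claim that the conditions of Theorems~\ref{thm:dim} and~\ref{thm:noindex} are sharp.

\section{Proofs}\label{sec:proofs}

We first establish several lemmas and a proposition that hold uniformly over a family of partitions, and then deduce the theorems. Hypothesis \eqref{null} and Assumption~\ref{A1} are in force throughout. The letters $c$ and $C$ denote positive constants, free of $n$, that may change from line to line. We write $\bX=(X_1,\dots,X_n)$, and similarly for other variables, and $\|x\|_n^2=n^{-1}\sum_ix_i^2$.

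We use the Hoeffding, McDiarmid and Efron--Stein inequalities \citep{BLM} and two properties of the sub-Gaussian norm $\|\cdot\|_{\psi_2}$ \citep[Section~2.6]{Ver}. Centering increases this norm by at most a constant factor, and $\|\sum_j\zeta_j\|_{\psi_2}^2\le C\sum_j\|\zeta_j\|_{\psi_2}^2$ for independent centered $\zeta_j$.

Let $\pi$ be a partition of $\{1,\dots,n\}$, and let $\widehat\pi$ be the partition of Section~\ref{sec:test}. Let $P_\pi$ be the orthogonal projection that replaces each coordinate by its cell mean, and put
\[
\hs(\pi)=\|\mathbf Y-P_\pi\mathbf Y\|_n,\qquad \delta(\pi)=\|\mathbf V-P_\pi\mathbf V\|_n .
\]
The triangle inequality and Jensen's inequality give
\begin{equation}\label{jensen}
|\delta(\widehat\pi)-h_n|\le e_n,\qquad
\frac1n\sum_{J\in\pi}\frac1{|J|}\sum_{i,j\in J}|V_i-V_j|^p\le2\delta(\pi)^p\quad(0<p\le2).
\end{equation}
For $i$ in a cell of size $N$, define
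\[
w_i(u)=I\{R_i\le\lceil Nu\rceil\}-\lceil Nu\rceil/N,\qquad \Delta_i(u)=w_i(u)-\xi_i(u).
\]
The $w_i$ sum to zero in each cell, and $\hs\gc=-n^{-1/2}\sum_iY_iw_i$. Hence
\begin{equation}\label{decomp}
\hs(\pi)\gc(u,\pi)=\sigma B_n(u)-\Lambda_n(u,\pi)-G_n(u,\pi),
\end{equation}
where
\[
\Lambda_n(u,\pi)=\frac1{\sqrt n}\sum_i\eps_i\Delta_i(u),\qquad G_n(u,\pi)=\frac1{\sqrt n}\sum_ig(V_i)w_i(u).
\]

\begin{lemma}\label{lem:count}
Under Assumption~\ref{A2} and for given $\bX$, the directions with at most $s$ nonzero coordinates generate at most $d^s(2n^2+1)^{2s}$ partitions.
\end{lemma}

\begin{proof}
Let $f(M,s)$ be the maximal number of sign patterns, in $\{-,0,+\}^M$, of $M$ affine functions on $\R^s$. A new hyperplane splits each face that it crosses into three, so $f(M,s)\le f(M-1,s)+2f(M-1,s-1)$. By induction, $f(M,s)\le(2M+1)^s$.

Fix one of the at most $d^s$ sets of $s$ coordinates. The signs of the $(X_i-X_j)^\top\beta$ determine the ordering of the $X_i^\top\beta$. Given the ordering, the at most $n^2$ differences $X_i^\top\beta-\tau_k$ are affine in $\beta$, and their signs determine the partition.
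\end{proof}

From now on, $\Pi$ is a family of partitions that depends on $\bX$ only. It has at most $e^\ell$ members. Each member $\pi$ has at most $m$ cells, all of size at most $\bar N$, and satisfies $\delta(\pi)\le\delta$. The sequences $\ell\ge1$, $m$, $\bar N$ and $\delta$ are nonrandom, and $L=\ell+\log n$. A maximum over an empty family is zero. The next lemma does not use \eqref{indexZ}.

\begin{lemma}\label{lem:noise}
(a) If $\delta\to0$ and $(m+\ell)/n\to0$, then $\max_{\pi\in\Pi}|\hs(\pi)-\sigma|\pto0$.

(b) Let $\rho>0$ be nonrandom with $\ell\rho^2\to0$. Let $\Pi_\rho$ consist of the $\pi\in\Pi$ for which $\sup_un^{-1}\sum_i|\Delta_i(u)|\le\rho^2$. Then $\max_{\pi\in\Pi_\rho}\|\Lambda_n(\cdot,\pi)\|_\infty\pto0$.
\end{lemma}

\begin{proof}
Given $(\bX,\mathbf Z)$, the families $\Pi$ and $\Pi_\rho$ and the $\Delta_i$ are fixed. The $\eps_i$ are independent and centered, and each ranges over an interval of length one.

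(a) We have $\|\boldsymbol\eps\|_n-\sigma\pto0$. Comparing $g(V_i)$ with the value of $g$ at the cell mean of $\mathbf V$ and using Jensen's inequality, we obtain
\[
\bigl|\hs(\pi)-\|\boldsymbol\eps\|_n\bigr|\le\|P_\pi\boldsymbol\eps\|_n+K\delta^a .
\]
Moreover, $n\|P_\pi\boldsymbol\eps\|_n^2\le\sum_{J\in\pi}|\sum_{i\in J}\eps_i|$. This sum has mean at most $\sqrt{mn}$ and changes by at most one when a single $Y_i$ changes. By McDiarmid's inequality and a union bound, its maximum over $\Pi$ is $\OP(\sqrt{n(m+\ell)})=\oP(n)$.

(b) Fix $\pi\in\Pi_\rho$. Each $\Delta_i$ is a signed sum of four nondecreasing functions with values in $[0,1]$. Let $\Psi(u)\in[0,4]$ be the sum of these four functions, averaged over $i$. Then
\[
\|\Delta(u)-\Delta(u')\|_n^2\le4|\Psi(u)-\Psi(u')| .
\]
So for $t\le3$ the set $\mathcal T=\{\Delta(u):u\in[0,1]\}$ has covering numbers $\mathcal N(t)\le C/t^2$ in the norm $\|\cdot\|_n$. It contains $\Delta(0)=0$ almost surely, and its diameter is at most $3\rho$ because $|\Delta_i|\le2$.

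By Hoeffding's inequality, $\Lambda_n$ has sub-Gaussian increments with respect to this norm. Dudley's inequality in tail form \citep[Theorem~8.1.6]{Ver} therefore gives, with probability at least $1-2e^{-x}$,
\[
\|\Lambda_n(\cdot,\pi)\|_\infty\le C\int_0^{3\rho}\sqrt{\log\mathcal N(t)}\,dt+C\rho\sqrt x .
\]
A union bound shows that the maximum over $\Pi_\rho$ is $\OP(\rho\sqrt{\ell+\log(1/\rho)})=\oP(1)$.
\end{proof}

To bound the $\Delta_i$ we use a deterministic inequality. Consider a cell $J$ of size $N$, and put $r=\lceil Nu\rceil$. For any threshold $t\in\R$, define
\[
A=\{i\in J:R_i\le r\},\qquad A'=\{i\in J:Z_i\le t\},\qquad M_J=|A'|-Nu,
\]
and let $\nu_J$ count the $i\in J$ with $I\{Z_i\le t\}\ne I\{U_i\le u\}$. One of $A$ and $A'$ contains the other, so $|A\triangle A'|=\bigl||A'|-r\bigr|$. Since $|r-Nu|\le1$, it follows that
\begin{equation}\label{nested}
\sum_{i\in J}|\Delta_i(u)|\le|M_J|+\nu_J+2 .
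\end{equation}

\begin{lemma}\label{lem:delta}
Under \eqref{indexZ},
\[
\max_{\pi\in\Pi}\sup_u\frac1n\sum_i|\Delta_i(u)|=\OP\Bigl(\delta^b+\sqrt{(m+L)/n}\Bigr).
\]
\end{lemma}

\begin{proof}
For $0\le u-u'\le1/n$ we have
\[
\sum_i|\Delta_i(u)-\Delta_i(u')|\le2(m+1)+1+\#\{i:u'<U_i\le u\}=2m+\OP(\sqrt n),
\]
uniformly in $u$, $u'$ and $\pi$. So it suffices to consider $u\in\{1/n,\dots,(n-1)/n\}$.

Condition on $\bX$ and fix such a $u$ and a $\pi\in\Pi$. In each cell choose $t$ with $\sum_{i\in J}F_{V_i}(t)=Nu$. Then $M_J$ is a centered sum of independent indicators, so $\E|M_J|\le\sqrt N$. Observation $i$ contributes to $\nu_J$ with probability
\[
|F_{V_i}(t)-u|\le\frac KN\sum_{j\in J}|V_i-V_j|^b .
\]
By \eqref{jensen}, the mean of $\sum_J(|M_J|+\nu_J)$ is at most $\sqrt{mn}+2Kn\delta^b$. This sum changes by at most two when a single $Z_i$ changes. By McDiarmid's inequality, it exceeds its mean by $\OP(\sqrt{nL})$, uniformly over the at most $e^L$ pairs $(u,\pi)$. Now apply \eqref{nested}.
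\end{proof}

The next lemma controls the confounding that remains within the cells. Its first step exchanges the laws of two observations. A transposition argument, in total variation distance, also underlies the product bound of \citet{CHB}.

\begin{lemma}\label{lem:bias}
Under \eqref{indexZ},
\[
\max_{\pi\in\Pi}\|G_n(\cdot,\pi)\|_\infty=\OP\Bigl(\sqrt n\,\delta^{a+b}+\sqrt L\,(\bar N\delta^4)^{a/4}\Bigr).
\]
\end{lemma}

\begin{proof}
Condition on $\bX$ and fix $u$ and $\pi$. The cell sums $G_J=\sum_{i\in J}g(V_i)w_i(u)$ are independent. They vanish unless $0<r<N$, which we now assume.

We start with the mean. Put $p_i=\PP(i\in A)$, so that $\sum_{i\in J}p_i=r$. Given all variables but one, the event $\{i\in A\}$ restricts the remaining variable to a half-line, possibly empty or all of $\R$. Replacing the law of one variable by another continuous law therefore changes $p_i$ by at most the supremum distance between the two distribution functions. Exchanging the laws of $Z_i$ and $Z_j$ takes two replacements and turns $p_i$ into $p_j$. Hence $|p_i-p_j|\le2K|V_i-V_j|^b$, and
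\[
|\E G_J|=\frac1{2N}\Bigl|\sum_{i,j\in J}\bigl(g(V_i)-g(V_j)\bigr)(p_i-p_j)\Bigr|\le\frac{K^2}N\sum_{i,j\in J}|V_i-V_j|^{a+b}.
\]
By \eqref{jensen}, $|\E G_n(u,\pi)|\le2K^2\sqrt n\,\delta^{a+b}$.

For the fluctuation, let $\bar V_J$ be the cell mean, $Q_J=\sum_{i\in J}(V_i-\bar V_J)^2$ and $c_i=g(V_i)-g(\bar V_J)$. Up to an additive constant, $G_J$ equals $\sum_{i\in A}c_i$. Choose the threshold $t$ in $A'$ so that $\sum_{i\in J}F_{V_i}(t)=r$, and put $M=|A'|-r$. Hoeffding's inequality gives $\|M\|_{\psi_2}\le C\sqrt N$. H\"older's inequality gives
\[
\Bigl|\sum_{i\in A}c_i-\sum_{i\in A'}c_i\Bigr|\le KQ_J^{a/2}|M|^{1-a/2}\le KQ_J^{a/2}N^{1/2-a/4}\Bigl(1+\frac{|M|}{\sqrt N}\Bigr).
\]
The sum over $A'$ has independent terms. After centering, its squared sub-Gaussian norm is at most $C\sum_{i\in J}c_i^2\le CQ_J^aN^{1-a}$. Altogether,
\[
\|G_J-\E G_J\|_{\psi_2}^2\le CQ_J^aN^{1-a/2}\le C\bar N^{a/2}Q_J^aN^{1-a}.
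\]
By H\"older's inequality, $\sum_JQ_J^a|J|^{1-a}\le n\delta^{2a}$. Therefore
\[
\|G_n(u,\pi)-\E G_n(u,\pi)\|_{\psi_2}\le C(\bar N\delta^4)^{a/4}.
\]
For each $\pi$, the vector $(\lceil|J|u\rceil)_{J\in\pi}$ takes at most $n+1$ values as $u$ varies. A union bound over at most $(n+1)e^\ell$ variables completes the proof.
\end{proof}

\begin{proposition}\label{prop}
Let \eqref{indexZ} hold and suppose that
\[
\sqrt n\,\delta^{a+b}\to0,\qquad \ell\delta^b\to0,\qquad L^{2/a}\bar N\delta^4\to0,\qquad \ell^2(m+L)/n\to0 .
\]
Then $|\hs(\pi)-\sigma|$, $\|\Lambda_n(\cdot,\pi)\|_\infty$ and $\|\gc(\cdot,\pi)-B_n\|_\infty$ are $\oP(1)$, uniformly in $\pi\in\Pi$.
\end{proposition}

\begin{proof}
Choose $\rho$ such that $\ell\rho^2\to0$ and $\delta^b+\sqrt{(m+L)/n}=o(\rho^2)$. By Lemma~\ref{lem:delta}, $\PP(\Pi_\rho=\Pi)\to1$. Lemma~\ref{lem:noise} then gives the claims on $\hs$ and $\Lambda_n$, and Lemma~\ref{lem:bias} shows that $G_n$ is uniformly $\oP(1)$. The last claim follows from \eqref{decomp}, since $\|B_n\|_\infty=\OP(1)$ and $\sigma^2\ge1/K$.
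\end{proof}

The last lemma replaces \eqref{indexZ} in the proof of Theorem~\ref{thm:noindex}.

\begin{lemma}\label{lem:strips}
Let the distribution be fixed, let $b=1$ and let Assumption~\ref{A3} hold. With probability tending to one,
\[
\sum_{k=1}^m\Bigl|\sum_{i=1}^nI\{X_i^\top\beta\in D_k\}\xi_i(u)\Bigr|\le C\Bigl(n\|\beta-\beta_0\|+\sqrt{mn\log n}+m\log n\Bigr)
\]
for all $u$, all unit vectors $\beta$ with $\beta^\top\beta_0\ge1/2$, and all disjoint intervals $D_1,\dots,D_m$.
\end{lemma}

\begin{proof}
The events $\{X^\top\beta\in D,\ U\le u\}$, with $D$ an interval, form a Vapnik--Chervonenkis class. We use the relative deviation inequalities for such classes \citep[Theorem~5.1]{BBL}. They imply that, with probability tending to one, every event of probability $p$ in the class has a sample count within $C(\sqrt{np\log n}+\log n)$ of $np$. Apply this at $u$ and at $1$, and sum over $k$ using the Cauchy--Schwarz inequality. This gives the last two terms of the bound.

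It remains to bound the expectations. Put $\eta=\|\beta-\beta_0\|$ and
\[
V'=\frac{X^\top\beta}{\beta^\top\beta_0}=V+\frac{W^\top(\beta-\beta_0)}{\beta^\top\beta_0}.
\]
We must show that $|\E[f(V')\xi(u)]|\le C\eta$ whenever $|f|\le1$. Since $|V'-V|\le C\eta$, we have $|F_{V'}(Z)-U|\le C\eta$. As $U$ is uniform, replacing $U$ by $F_{V'}(Z)$ in $\xi(u)$ changes the expectation by at most $C\eta$.

Shifting a density by $t$ moves it in $L^1$ by at most $|t|$ times its total variation. Conditioning on $(W,Z)$ thus shows that the laws of $(V',Z)$ and $(V,Z)$ are within $C\eta$ in total variation. So the expectation is within $C\eta$ of $\E[f(V)\xi(u)]$, which is zero by Lemma~\ref{lem:oracle}.
\end{proof}

In the next three proofs we obtain $\hs-\sigma\pto0$. The statements on $\gamma_n$ then follow from \eqref{lattice}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $e_n^2\le\|\hb-\beta_0\|^2\,n^{-1}\sum_i\|X_i\|^2$. By \eqref{rates} and \eqref{jensen}, there is a nonrandom $\delta=o(n^{-1/4})$ with $\PP(\delta(\widehat\pi)\le\delta)\to1$. On this event, at most $n^{4/3}\delta^2=o(n^{5/6})$ of the $V_i$ are farther than $n^{-1/6}$ from their cell mean. Since $V$ has a bounded density, all intervals of length $2n^{-1/6}$ contain at most $Cn^{5/6}+\OP(\sqrt n)$ of the $V_i$. So $\max_kN_k\le\bar N:=Cn^{5/6}$ with probability tending to one.

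In case (a), let $\Pi$ consist of all partitions that are generated by some direction and obey the bounds $\delta$ and $\bar N$. Then $\PP(\widehat\pi\in\Pi)\to1$, and by Lemma~\ref{lem:count} we may take $\ell=C\log n$. The conditions of Proposition~\ref{prop} hold; the last of them amounts to $(m\log^2n)/n\to0$.

In case (b), fix $\eta>0$. For large $n$, $\hb$ lies with probability at least $1-\eta$ in a nonrandom set whose cardinality is bounded in $n$. Define $\Pi$ as before, using only these directions. Now $\ell$ is bounded, so Proposition~\ref{prop} applies when $m/n\to0$. Then let $\eta\to0$.

In both cases $\|\gc-B_n\|_\infty\pto0$. Lemma~\ref{lem:oracle} and the continuous mapping theorem give the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Multiply $\delta$ and $\bar N$ by a factor that tends to infinity so slowly that the four conditions remain true. Let $\Pi$ consist of the partitions in Lemma~\ref{lem:count} that obey these two bounds. By \eqref{jensen}, $\PP(\widehat\pi\in\Pi)\to1$. Both $\log|\Pi|$ and $\log n$ are at most $Cs\log(nd)$. Proposition~\ref{prop} and Lemma~\ref{lem:oracle} apply, because the constants in Lemmas~\ref{lem:noise}--\ref{lem:bias} depend on $K$, $a$ and $b$ only.
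\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noindex}]
Put $\kappa=1/m+\sqrt{(m\log n)/n}$. Our conditions give $\kappa\log n\to0$ and $\sqrt n\kappa/m\to0$. At $\beta=\hb$, the bound in Lemma~\ref{lem:strips} is $\OP(n\kappa)$. The largest range $\omega$ of the $V_i$ within a cell is $\OP(1/m+n^{-1/2})=\OP(\kappa)$.

Let $0<u<1$. In each cell pick a member $j$ and a threshold $t$ with $F_{V_j}(t)=u$. An index $i$ can contribute to $\nu_J$ only if $|U_i-u|\le K\omega$. Hence $\sum_J\nu_J\le2Kn\omega+\OP(\sqrt n)$, uniformly in $u$. Also $|M_J|\le\nu_J+|\sum_{i\in J}\xi_i(u)|$. By \eqref{nested} and Lemma~\ref{lem:strips},
\begin{equation}\label{deltakappa}
\sup_u\frac1n\sum_i|\Delta_i(u)|=\OP(\kappa).
\end{equation}
Let $\Pi$ consist of the partitions in Lemma~\ref{lem:count}, with $s=d$, that satisfy $\delta(\pi)\le\sqrt\kappa$. Choose $\rho$ with $\kappa=o(\rho^2)$ and $\rho^2\log n\to0$. Then $\PP(\widehat\pi\in\Pi_\rho)\to1$, and Lemma~\ref{lem:noise} gives $\hs\pto\sigma$ and $\|\Lambda_n(\cdot,\widehat\pi)\|_\infty\pto0$.

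We turn to $G_n$. Uniformly in $i$,
\[
g(V_i)=g(\hV_i)-g'(V_i)X_i^\top(\hb-\beta_0)+\oP(n^{-1/2}).
\]
By \eqref{deltakappa} and the Glivenko--Cantelli theorem, $n^{-1}\sum_ig'(V_i)X_iw_i(u)\pto\mu(u)$, uniformly in $u$. In view of \eqref{decomp}, we obtain \eqref{expansion} once we show that $\sum_ig(\hV_i)w_i=\oP(\sqrt n)$, uniformly in $u$.

Let $v_k=\min_{i\in J_k}\hV_i$, and let $\widehat\omega=\OP(1/m)$ be the largest range of the $\hV_i$ within a cell. Since the $w_i=\Delta_i+\xi_i$ sum to zero in each cell,
\[
\sum_ig(\hV_i)w_i=\sum_k\sum_{i\in J_k}\bigl(g(\hV_i)-g(v_k)\bigr)\Delta_i
+\int_0^{\widehat\omega}\sum_kg'(v_k+t)\sum_{i\in J_k}I\{\hV_i>v_k+t\}\xi_i\,dt .
\]
Both terms are $\OP(n\kappa/m)=\oP(\sqrt n)$. For the first this follows from \eqref{deltakappa}, and for the second from Lemma~\ref{lem:strips} with $D_k=(v_k+t,\tau_k]$. This proves \eqref{expansion}.

Under \eqref{efficient}, the central limit theorem and Lemma~\ref{lem:oracle} show that $(B_n,\sqrt n(\hb-\beta_0))$ converges to a centered Gaussian pair $(B,\zeta)$, where $\zeta$ has covariance matrix $\Sigma/\lambda$. Since $\E[\eps^2\mid X,Z]=g(V)(1-g(V))$ and $U$ is independent of $V$, we have $\E[\eps\,\xi(u)\psi]=\Sigma\mu(u)$. Hence $\E[B(u)\zeta]=-\Sigma\mu(u)/\sigma$, and $B+\sigma^{-1}\mu^\top\zeta$ has covariance \eqref{cov}.

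For $\lambda\ge1/2$, it follows from \eqref{cov} that $B$ is distributed as the sum of this limit and an independent centered Gaussian process. By the inequality of \citet{Anderson}, the limit gives every symmetric convex set at least as much probability as $B$ does. This proves the claim on the level.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Put $N=n/m$. For $\hb=\beta_0$, the process $\gamma_n$ is constant on $(0,1/N]$. So it cannot converge to $B$ if $N$ is bounded along a subsequence. Otherwise we pass to a subsequence along which $N\to\infty$ and $N\le C\log^2n$.

Let $q=\lfloor n^{1/20}\rfloor$, and let $\beta_\perp$ be a unit vector orthogonal to $\beta_0$. For $j=0,\dots,q$, put
\[
\theta_j=\frac{j}{q\sqrt n},\qquad \beta_j=\beta_0\cos\theta_j+\beta_\perp\sin\theta_j .
\]
Then $\|\beta_j-\beta_0\|\le n^{-1/2}$. Let $\pi_j$ be the partition generated by $\beta_j$; almost surely all its cells have size $N$. Let $t_j\in\{0,1\}^n$ indicate the observations whose rank in their $\pi_j$-cell is at most $r=\lceil N/2\rceil$. We first show that, with probability tending to one,
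\begin{equation}\label{separated}
\frac n{2\sqrt N}\le\|t_j-t_l\|^2\le\frac n{\sqrt N}\qquad\text{for all }j\ne l .
\end{equation}

Put $\omega=n^{-9/10}$. Call $i$ \emph{good} if it has the following two properties. First, for every $j$, the values of $X^\top\beta_j$ in the $\pi_j$-cell of $i$ have range at most $\omega$. Second, no $i'\ne i$ satisfies $|(X_{i'}-X_i)^\top\beta_j|\le\omega$ for two different values of $j$. For each $j$ the ranges of the cells add up to at most $C$. So at most $CqN/\omega\le CNn^{19/20}$ indices violate the first property. The projection of $X$ on the span of $\beta_0$ and $\beta_\perp$ has a bounded density. In that plane, two strips of width $2\omega$ with normals $\beta_j\ne\beta_l$ meet in an area of at most $C\omega^2q\sqrt n$. So the expected number of indices violating the second property is at most $Cn^2q^3\omega^2\sqrt n\le Cn^{17/20}$. Thus all but $\oP(n/\sqrt N)$ indices are good.

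Condition on $\bX$. Let $i$ be good and $j\ne l$. The two cells of $i$ have only $i$ in common. Each of their members $i'$ satisfies $|V_{i'}-V_i|\le Cn^{-1/2}$, and hence $|F_{V_i}(Z_{i'})-U_{i'}|\le Cn^{-1/2}$. So $Z_{i'}$ and $Z_i$ are ordered like $U_{i'}$ and $U_i$, unless $|U_{i'}-U_i|\le Cn^{-1/2}$.

Let $U^*$ and $U^{**}$ be the $r$th smallest of the other $N-1$ values of $U$ in the two cells. Outside an event of probability $O(N/\sqrt n)$, the vectors $t_j$ and $t_l$ differ at $i$ exactly when $U_i$ lies between $U^*$ and $U^{**}$. The latter event has probability $\E|U^*-U^{**}|$. The variables $U^*$ and $U^{**}$ are independent and Beta$(r,N-r)$ distributed. So $\sqrt N(U^*-U^{**})$ has bounded second moment and tends in distribution to $\mathrm N(0,1/2)$. Its absolute mean therefore tends to $c_1=0.564\ldots$. Uniformly in $j\ne l$, we obtain
\[
\E\bigl[\|t_j-t_l\|^2\mid\bX\bigr]=(c_1+\oP(1))\,n/\sqrt N .
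\]
Changing one $Z_i$ changes each $t_j$ in at most two coordinates. McDiarmid's inequality and a union bound now give \eqref{separated}.

Next condition on $(\bX,\mathbf Z)$ satisfying \eqref{separated}, and consider $\Phi=\max_j\boldsymbol\eps^\top(t_j-t_0)$. Let $\mathbf s$ be a vector of independent random signs. We use the Sudakov minoration for Bernoulli processes \citep[Theorem~4.2.4]{Tal}. It states that vectors $t_0,\dots,t_q$ with entries in $[-1,1]$ and mutual Euclidean distances at least $x$ satisfy
\[
\E\max_j\mathbf s^\top t_j\ge c\min\bigl\{x\sqrt{\log(q+1)},\,x^2\bigr\}.
\]
Each $\eps_i$ is centered and supported on the endpoints of an interval containing $[-c_0,c_0]$. It therefore dominates $c_0s_i$ in the convex order. As $\Phi$ is convex in $\boldsymbol\eps$ and $\sqrt N\le C\log n$,
\[
\E\Phi\ge c_0\,\E\max_j\mathbf s^\top t_j\ge c\min\Bigl\{\Bigl(\frac{n\log n}{\sqrt N}\Bigr)^{1/2},\frac n{\sqrt N}\Bigr\}\ge c\sqrt n .
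\]
Let $j^*$ be the first index attaining the maximum in $\Phi$. Resampling $\eps_i$ lowers $\Phi$ by at most $|(t_{j^*}-t_0)_i|$. By the Efron--Stein inequality, the variance of $\Phi$ is at most $n/\sqrt N=o(n)$. Hence $\Phi\ge c\sqrt n$ with probability tending to one.

Take $\hb=\beta_{j^*}$. By \eqref{jensen}, the family $\{\pi_0,\dots,\pi_q\}$ admits $\delta=C\sqrt{N/n}$, $\bar N=N$ and $\ell=\log n$. Lemmas~\ref{lem:noise}(a) and~\ref{lem:bias} give $\hs\pto\sigma$ and $G_n(1/2,\pi_{j^*})\pto0$. Proposition~\ref{prop} with $\Pi=\{\pi_0\}$ gives $\Lambda_n(1/2,\pi_0)\pto0$. Moreover,
\[
\Lambda_n(1/2,\pi_{j^*})=\Lambda_n(1/2,\pi_0)+\Phi/\sqrt n .
\]
By \eqref{decomp}, $\gamma_n(1/2)=\gc(1/2)\le B_n(1/2)-c$ with probability tending to one. This excludes $\gamma_n\rightsquigarrow B$.

\medskip
(ii) Sufficiency is Theorem~\ref{thm:main}(b). For necessity, note that $\widehat\pi$ depends on $\bX$ only, and consider
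\[
S=\hs\int_0^1\gc(u)\,du=\frac1{\sqrt n}\sum_k\frac1{N_k}\sum_{\substack{i,j\in J_k\\ i\ne j}}Y_i\Bigl(I\{Z_j<Z_i\}-\frac12\Bigr).
\]
In model \eqref{example}, $\PP(Z_j<Z_i\mid\bX)=\int F_{V_j}\,dF_{V_i}=1/2+(V_i-V_j)/6$. Hence
\[
\E[S\mid\bX]=\sqrt n\,\delta(\widehat\pi)^2/24 .
\]
Changing one pair $(Y_i,Z_i)$ changes $S$ by at most $2/\sqrt n$. So $S-\E[S\mid\bX]$ has bounded second moment.

Suppose that $\gc\rightsquigarrow B$. Then $S=\OP(1)$, and thus $\sqrt n\,\delta(\widehat\pi)^2=\OP(1)$. Lemma~\ref{lem:noise}(a) gives $\hs\pto\sigma$, so $S$ has a centered normal limit. Let $(\zeta,\chi)$ be a subsequential limit in distribution of $(S-\E[S\mid\bX],\E[S\mid\bX])$. Then $\E\zeta=0$ by uniform integrability, $\chi\ge0$, and $\E(\zeta+\chi)=0$. Hence $\chi=0$, that is,
\begin{equation}\label{necessary}
\delta(\widehat\pi)=\oP(n^{-1/4}).
\end{equation}

Let $\theta\in[0,\pi/2]$ be the angle between $\hb$ and $\beta_0$. Let $\mathbf V'$ be a conditionally independent copy of $\mathbf V$ given $\hV_1,\dots,\hV_n$. These values determine $\widehat\pi$, so \eqref{necessary} holds for $\mathbf V'$ too. We can write $V_i-V_i'=\eta_i\sin\theta$, where $\eta_i$ is the signed distance between two independent uniform points on the chord $\{x\in[-1,1]^2:x^\top\hb=\hV_i\}$. It follows that
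\[
\|\boldsymbol\eta-P_{\widehat\pi}\boldsymbol\eta\|_n\sin\theta=\oP(n^{-1/4}).
\]
The $\eta_i$ are i.i.d., bounded and conditionally centered. Chords with $|\hV_i|\le1/2$ have length at least $\sqrt3$, so $\E\eta_i^2\ge c$. Also $\E\|P_{\widehat\pi}\boldsymbol\eta\|_n^2\le Cm/n\to0$. The norm in the last display thus stays away from zero in probability, and $\theta=o(n^{-1/4})$. By \eqref{jensen} and \eqref{necessary}, $h_n=\oP(n^{-1/4})$ as well.

Finally, suppose that $m=O(n^{1/4})$ along a subsequence. The intervals of radius $1/(4m)$ around the cell means of $\mathbf V$ together contain at most $n/4+\OP(m\sqrt n)$ of the $V_i$. So $\delta(\widehat\pi)^2\ge1/(32m^2)$ with probability tending to one, which contradicts \eqref{necessary}.

\medskip
(iii) Pass to a subsequence along which $m\ge c\sqrt n$. Cut $[-1,0]$ into $\lfloor m/3\rfloor$ equal intervals and $(0,1]$ into $m-\lfloor m/3\rfloor$ equal intervals. Theorem~\ref{thm:main}(b) and its proof give $\|\gc-B_n\|_\infty\pto0$ and $\hs\pto\sigma$. By \eqref{lattice},
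\[
\int_0^1\bigl(\gamma_n(u)-\gc(u)\bigr)\,du=-\frac1{2\hs\sqrt n}\sum_k(\bar Y_k-\bar Y).
\]
Since $m/n\to0$, the fraction of empty cells is $\oP(1)$. Given $\bX$, the $\bar Y_k$ are independent and bounded. Their means are within $O(1/m)$ of the values of $g$ at the midpoints of the intervals. As $\bar Y\pto1/2$,
\[
\frac1m\sum_k(\bar Y_k-\bar Y)\pto\frac13\Bigl(-\frac18\Bigr)+\frac23\cdot\frac18=\frac1{24}.
\]
Hence $\int_0^1\gamma_n\le\int_0^1B_n-c$ with probability tending to one, which excludes $\gamma_n\rightsquigarrow B$.
\end{proof}

\end{document}
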